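# Convergence to Optimal μ-Distributions: An Exchange Inequality for the Bi-objective Hypervolume and Its Algorithmic Implications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hypervolume-based evolutionary algorithms are designed to find an optimal μ-distribution, a set of μ solutions with the largest hypervolume. Much is known about what these sets look like, but little about whether the algorithms reach them. Steady-state selection exchanges one solution at a time and can get stuck. That it can always reach the optimum has been proved for linear fronts and conjectured for convex and concave ones. Linear convergence of hypervolume-based evolution strategies has been observed in experiments.

We consider two objectives, a positive $C^2$ weight, and a fixed reference point strictly worse than the nadir point. The front is connected, is $C^3$ with finite non-zero slope in its interior, and follows power laws at its extremes. We prove that, for all sufficiently large μ, *every* population admits a single exchange that recovers a fraction $c/\mu^3$ of its missing hypervolume. The exponent 3 is optimal. Consequently the optimal μ-distribution is unique, and the SMS-EMOA converges to it almost surely if its offspring approach each front point with probability bounded from below. For large μ, strongly convex $C^4$ objectives and the unweighted hypervolume, we prove linear convergence of a (μ+1) evolution strategy with one step size per individual and the one-fifth success rule. This holds locally, and from every start if a fixed fraction of the offspring is drawn from a fixed Gaussian. We also show that $C^3$ cannot be weakened to $C^{2,\vartheta}$ for any $\vartheta<1$, and that the conjecture is false without a condition on μ. Finally, for most connected ZDT, DTLZ and WFG fronts, the unweighted hypervolume and explicit ranges of reference points, uniqueness and almost sure convergence hold for every $\mu\ge2$.

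*Key words:* multiobjective optimization, hypervolume indicator, optimal μ-distributions, local optima, linear convergence

## 1. Introduction

Algorithms such as the SMS-EMOA (Beume et al., 2007) and the MO-CMA-ES (Igel et al., 2007) keep μ solutions and select them by their hypervolume. Their target is therefore an *optimal μ-distribution*. For two objectives, Auger et al. (2012) described this target by a recurrence, a limit density, and conditions under which it contains the extremes of the front. They left two questions open: whether the target is unique, and whether the algorithms converge to it rather than to a local optimum. The second question decides whether a description of the target also describes the outcome of a run.

The general answers known so far are mostly negative. Selection that exchanges fewer than μ solutions at a time can fail to reach the optimum (Zitzler et al., 2010; Bringmann and Friedrich, 2014), and for arbitrary problems only constant-factor guarantees are available (Ulrich and Thiele, 2012). Beume et al. (2009) proved that single exchanges suffice on linear fronts, and conjectured from experiments that they suffice on convex and concave fronts. Convergence rates are known in special settings where the SMS-EMOA reduces to a single-objective algorithm (Beume et al., 2011). Touré et al. (2019) observed linear convergence of a hypervolume-based evolution strategy on convex quadratic problems. We know of no proof of convergence to the optimal μ-distribution for a general class of curved fronts.

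In this paper we give such a proof for two objectives and a fixed reference point strictly worse than the nadir point. It applies to *regular* fronts, which are connected, $C^3$ with finite non-zero slope in the interior, and of power-law type at the extremes. More precisely, we

- prove that for all μ above a threshold $\mu_0$, every population admits an exchange that recovers a fraction $c/\mu^3$ of its missing hypervolume, and that no other population than the optimum is stable (Theorem 1);
- show that the exponent 3 is optimal and that the smoothness assumption is sharp in the Hölder scale, which also refutes the conjecture of Beume et al. in its general form (Proposition 1 and Theorem 2);
- deduce, for $\mu\ge\mu_0$ and under a mild sampling condition, almost sure convergence of the SMS-EMOA with a runtime bound (Theorem 3);
- prove, for $\mu\ge\mu_0$, strongly convex $C^4$ objectives and the unweighted hypervolume, linear convergence of an evolution strategy with individual step sizes. The result is local, and global if some offspring are sampled non-adaptively (Theorem 4);
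- remove the threshold from the uniqueness and almost sure convergence statements for standard test problems with suitable reference points (Theorem 5).

Some ingredients have precedents elsewhere. Barrow et al. (1978) proved uniqueness of best free-knot linear splines under log-concavity or for many knots, and log-concavity is a classical uniqueness criterion for scalar quantizers (Kieffer, 1983). Our comparison argument is a discrete form of the sliding method (Berestycki and Nirenberg, 1991). The potential in the proof of Theorem 4 builds on the one of Akimoto et al. (2018) for a single step size. The main new points are a sharp inequality valid for all populations, on or off the front, and an argument that keeps μ interacting step sizes synchronized.

Section 2 fixes the setting. Section 3 presents the exchange inequality and its limits, and Section 4 the convergence results. Section 5 treats test problems and Section 6 concludes. The longer proofs are in the Appendix.

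## 2. The Hypervolume Indicator and Single Exchanges: Setting and Notations

Two objectives $\mathcal F=(\mathcal F_1,\mathcal F_2)$ are minimized. The Pareto front is a continuous curve $\gamma(t)=(x(t),y(t))$, $0\le t\le1$, with $x$ strictly increasing and $y$ strictly decreasing. Every objective vector is weakly dominated by a point of the front. The reference point $r$ is fixed, with $r_1>x(1)$ and $r_2>y(0)$. The weight $w$ is positive and $C^2$ on $[x(0),r_1]\times[y(1),r_2]$.

A *population* $P$ consists of μ objective vectors, with repetitions allowed. Its hypervolume $H(P)$ is the integral of $w$ over the vectors that are weakly dominated by a member of $P$ and weakly dominate $r$. Let $H^*$ be the largest hypervolume of a population. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the front, $w$ and $r$. We write $a\asymp b$ for $cb\le a\le Cb$.

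**Definition 1 (Deficit and exchange gain).** *The deficit of $P$ is $D(P)=H^*-H(P)$. An exchange replaces one member of $P$ by an arbitrary objective vector. The largest increase of $H$ by an exchange is denoted by $\Delta(P)$. We call $P$ stable if $\Delta(P)=0$.*

Write $\operatorname{con}(q)=H(P)-H(P\setminus q)$ for the contribution of a member, and $\operatorname{ins}(z)=H(P\cup z)-H(P)$ for the gain of an insertion. Since $H$ is the measure of a union,

$$\operatorname{ins}(z)\le\Delta(P)+\operatorname{con}(q),\qquad H(P\cup P')-H(P)\le\sum_{z\in P'}\operatorname{ins}(z).\tag{1}$$

If all contributions are positive, we order the members $q_i=(x_i,y_i)$ by their first coordinate and put $x_{\mu+1}=r_1$, $y_0=r_2$. Then $\operatorname{con}(q_i)$ is the weighted area of a rectangle with sides $W_i=x_{i+1}-x_i$ and $V_i=y_{i-1}-y_i$. The sums $\sum W_i$ and $\sum V_i$ are bounded. By the Cauchy–Schwarz inequality, every population therefore has a member of contribution at most $C\mu^{-2}$, and (1) gives

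$$\operatorname{ins}(z)\le\Delta(P)+C\mu^{-2}\quad\text{for all }z.\tag{2}$$

**Remark 1.** Neither $H^*$ nor $\Delta(P)$ changes if we admit all vectors that are weakly dominated by the front. Replacing a vector by its componentwise minimum with $r$ changes no hypervolume. Populations can thus be regarded as elements of a compact set on which $H$ and $\Delta$ are continuous. Some insertion always has a positive gain, so the members of a stable population have positive contributions, are distinct, and lie on the front. If the optimal μ-distribution is unique, then $D(P_k)\to0$ implies that $P_k$ converges to it.

**Definition 2 (Regular front).** *The front is regular if it has a parametrization that is $C^3$ on $(0,1)$ with $x'>0>y'$, such that for each of $g=x'$ and $g=-y'$ there are $a,c>0$ with*

$$g(t)\sim c\,t^{a-1},\qquad t^2(\log g)''(t)\to1-a\qquad(t\to0),\tag{3}$$

*and likewise at $t=1$. We call $a$ the exponent of $g$ at that end.*

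Condition (3) holds if $g(t)/t^{a-1}$ is positive and $C^2$ up to the end. In particular, the graph of any $C^3$ function $f$ with $f'<0$ on a closed interval is regular. Horizontal and vertical tangents at the extremes are allowed, and convexity is not required.

**Example 1.** Let $\mathcal F_1,\mathcal F_2\in C^4(\mathbb R^n)$ be strongly convex with different minimizers. The Pareto set consists of the minimizers $z(t)$ of $(1-t)\mathcal F_1+t\mathcal F_2$. Let $M$ be the Hessian of this function at $z(t)$, and let $d=\nabla\mathcal F_1-\nabla\mathcal F_2\ne0$ there. Then $\nabla\mathcal F_1=td$, $\nabla\mathcal F_2=-(1-t)d$ and $z'=M^{-1}d$. Hence $x'=t\,d^\top M^{-1}d$ and $y'=-(1-t)\,d^\top M^{-1}d$. Since $d^\top M^{-1}d$ is positive and $C^2$ on $[0,1]$, the front is regular.

## 3. The Exchange Inequality

### 3.1. Statement and Proof

**Theorem 1 (Exchange inequality).** *For a regular front there are $\mu_0$ and $c>0$, depending only on the front, $w$ and $r$, such that for all $\mu\ge\mu_0$ every population satisfies*

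$$\Delta(P)\ \ge\ \frac{c}{\mu^3}\,D(P).\tag{4}$$

*Moreover, the optimal μ-distribution is unique, and it is the only stable population.*

The proof rests on four lemmas, which are proved in Appendices 7.1–7.4. For $0<u\le v<1$ put

$$K(u,v)=w(x(v),y(u))\,x'(v)\,|y'(u)|,\qquad K_0(t)=K(t,t).$$

Up to normalization, $\sqrt{K_0}$ is the limit density of Auger et al. (2012), written in the parameter $t$. The first lemma chooses the parameter so that this density is log-concave.

**Lemma 1.** *A regular front has a parametrization as in Definition 2 in which all four exponents exceed 1 and $(\log K_0)''<0$ on $(0,1)$.*

We fix this parametrization. Then $x,y\in C^1[0,1]$ and $K$ is bounded. Let $u<t<v$. The contribution of $\gamma(t)$ between the neighbors $\gamma(u)$ and $\gamma(v)$ has $t$-derivative $A-B$, where

$$A=\int_t^vK(t,\zeta)\,d\zeta,\qquad B=\int_u^tK(\xi,t)\,d\xi .$$

We call $R(u,t,v)=\log(A/B)$ the *residual*. It increases with $u$ and with $v$. The equation $R=0$ is the necessary condition of Auger et al. (2012, Theorem 2). For a population $t_1<\dots<t_\mu$ on the front and $1<i<\mu$, we write $A_i,B_i,R_i$ for the values at $(t_{i-1},t_i,t_{i+1})$. Differences of consecutive parameters are called *gaps*.

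**Lemma 2 (Comparison).** *There are $\eta,\rho_0>0$ with the following property. Let $u<t<v$ and $u'<t'<v'$ be triples in $[0,1]$ with gaps at most η and residuals $R$ and $R'$. Assume that $\theta=t'-t>0$, $u'-u\le\theta$ and $v'-v\le\theta$, and let $0\le\rho<\rho_0$.*

1. *If $R\le\rho$, then $R'\le\rho$.*
2. *If $R'\ge-\rho$, then $R\ge-\rho$.*
3. *If $R\le\rho$ and $R'\ge-\rho$, then $\theta\,(t-u)\le C\rho$.*

For an interval $J\subseteq[0,1]$ let $X(J)=\int_Jx'$ and $Y(J)=\int_J|y'|$. Let $\operatorname{con}_1(t,v)$ be the contribution of a leftmost member $\gamma(t)$ whose right neighbor is $\gamma(v)$.

**Lemma 3 (The outermost points).** *If η is small enough, then for $0<v\le\eta$ the function $\operatorname{con}_1(\cdot,v)$ has a unique maximizer $\beta(v)$ on $[0,v]$. It satisfies $\beta(v)\le v/2$, and β is $\frac12$-Lipschitz. Either $\beta\equiv0$, or the $t$-derivative of $\operatorname{con}_1$ vanishes at $t=\beta(v)$ for all $v$. For $0\le t\le v$,*

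$$\operatorname{con}_1(\beta(v),v)-\operatorname{con}_1(t,v)\ge c\,\frac{X([0,v])}{Y([0,v])}\,\bigl(y(t)-y(\beta(v))\bigr)^2.\tag{5}$$

Swapping the objectives gives the same statement for the rightmost member, with a maximizer $\bar\beta(u)$. We call a population on the front *anchored* if its gaps are at most η, $t_2\le\eta$, $t_{\mu-1}\ge1-\eta$, $t_1=\beta(t_2)$ and $t_\mu=\bar\beta(t_{\mu-1})$.

**Lemma 4 (Nearly stable populations).** *There is $c_0>0$ such that the following holds for all large μ. If $\Delta=\Delta(P)\le c_0\mu^{-4}$, then there is an anchored population $\hat P$ with all gaps at least $c/\mu$ and*

$$|R_i|\le C\mu\sqrt\Delta\quad(1<i<\mu),\qquad H(\hat P)\le H(P)+C\mu\Delta .$$

*If $\Delta=0$, then $\hat P=P$.*

*Proof of Theorem 1.* Let $P^*$ be an optimal μ-distribution and $\Delta=\Delta(P)$. By (1) and (2), $D(P)\le\mu\Delta+C/\mu$. This proves (4) if $\Delta>c_0\mu^{-4}$.

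Otherwise take $\hat P=(t_i)$ from Lemma 4, and let $\rho=C\mu\sqrt\Delta$ be the bound on its residuals. For large μ we have $\rho<\rho_0$. By the same lemma, $P^*=(t_i^*)$ is anchored, has gaps at least $c/\mu$, and has zero residuals.

Put $d_i=t_i-t_i^*$ and $\tau=\max|d_i|$. Since $|d_1|\le|d_2|/2$ and $|d_\mu|\le|d_{\mu-1}|/2$, the maximum is attained at some $1<i<\mu$. If $\tau>0$, part 3 of Lemma 2 applies to the two triples around this index. In either case,

$$\tau\le C\mu\rho.\tag{6}$$

If $P$ is stable, then $\rho=0$, so $P=P^*$. This proves the last assertion of the theorem.

We now join $\hat P$ to $P^*$ by a path along which no residual opposes the motion by more than ρ. For $0\le\theta\le\tau$ put

$$t_i(\theta)=t_i^*+\operatorname{sign}(d_i)\,(|d_i|-\theta)_+\qquad(1<i<\mu),$$

and let $t_1(\theta)=\beta(t_2(\theta))$ and $t_\mu(\theta)=\bar\beta(t_{\mu-1}(\theta))$. The map $d\mapsto\operatorname{sign}(d)(|d|-\theta)_+$ is non-decreasing and 1-Lipschitz. So each inner gap lies between the corresponding gaps of $\hat P$ and $P^*$, and the resulting population $P(\theta)$ is anchored. Also $|t_j(\theta)-t_j|\le\theta$ for all $j$.

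By Lemma 3, the outermost points do not contribute to the derivative of $H$ along the path. For almost all θ,

$$\frac{d}{d\theta}H(P(\theta))=\sum_{1<i<\mu,\ |d_i|>\theta}\operatorname{sign}(d_i)\,(B_i-A_i),$$

where $A_i,B_i$ are evaluated at $P(\theta)$.

If $d_i>\theta$, then $t_i(\theta)=t_i-\theta$. Part 2 of Lemma 2 gives $R_i\ge-\rho$ at $P(\theta)$, and so $B_i-A_i\le\rho B_i$. If $d_i<-\theta$, part 1 gives $A_i-B_i\le\rho A_i$ in the same way. As $K$ is bounded, $\sum(A_i+B_i)\le C$. Integrating over θ and using (6), we get

$$H(P^*)-H(\hat P)\le C\rho\tau\le C\mu\rho^2\le C\mu^3\Delta .$$

Adding $H(\hat P)-H(P)\le C\mu\Delta$ proves (4). □

### 3.2. Sharpness of the Exponent and of the Smoothness Assumption

**Proposition 1.** *Let the front be $y=1-x$ on $[0,1]$, with $w=1$ and $r=(2,2)$. For every large μ there is a non-optimal population $P$ with $\Delta(P)\le C\mu^{-3}D(P)$. Starting from $P$, at least $c\mu^3$ best exchanges are needed to reduce the deficit to $c\,D(P)$.*

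*Proof.* Let $h=1/(\mu-1)$. Consider populations on the front that contain both extremes and have gaps in $[0.8h,1.2h]$. Every contribution is at least $0.64h^2$, and every insertion gains at most $0.36h^2$. Moving an extreme loses hypervolume. Hence a best exchange moves an inner point to the midpoint of its neighbors. The gaps stay in the same range, and a move of length $d$ gains $d^2$. The equidistant population is stable and therefore optimal. Writing $x_i=(i-1)h+u_i$, we have $D=\frac12\sum(u_{i+1}-u_i)^2$.

Take $u_i=\frac1{20}\sin(\pi(i-1)h)$. Then $D\asymp h$ and $\Delta=O(h^4)$, which is the first claim. Initially $\sum|u_i|\ge c\mu$, and at all times $\sum|u_i|\le\mu\sqrt{2\mu D}$. To reduce $D$ to a small enough constant fraction, the moves must therefore have total length at least $c\mu$. Their squares sum to at most $D(P)\le C/\mu$. By the Cauchy–Schwarz inequality, there are at least $c\mu^3$ moves. □

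Call a non-optimal population a *trap* if every exchange that changes it decreases the hypervolume.

**Theorem 2 (Traps).** *Let $w=1$ and $0<\vartheta<1$, and let the front be the graph of $f\in C^\infty[0,1]$ with $f'<0$. Every $C^{2,\vartheta}$-neighborhood of $f$ contains*

1. *for every sufficiently large μ, a $C^\infty$ function whose graph has a trap of size μ, and*
2. *a function whose graph has traps of infinitely many sizes.*

*Proof.* We displace a nearly optimal population by a slowly varying amount. A small change of the slope at each of its points then makes it stationary. The details are in Appendix 7.5. □

If $f''$ has no zero, all functions in a small neighborhood of $f$ are strictly convex, or all are strictly concave. The conjecture of Beume et al. (2009) thus fails for both classes. By Theorem 1 it becomes true on each regular front, convex or not, once μ is large. Part 1 shows that $\mu_0$ must depend on the front. Part 2 shows that $C^3$ cannot be replaced by $C^{2,\vartheta}$.

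## 4. Convergence of Hypervolume-based Algorithms

In *(μ+1) selection*, an offspring with objective vector $z_k$ is added to $P_k$, and a member of least contribution among the $\mu+1$ is discarded. Ties may be broken arbitrarily. This covers the SMS-EMOA with a fixed reference point, since dominated members have contribution zero.

### 4.1. General Variation Operators

We say that the *sampling condition* holds if for each $\varepsilon>0$ there is $p(\varepsilon)>0$ with the following property. In every iteration, conditionally on the past, and for every front point $q$, the offspring weakly dominates $q+(\varepsilon,\varepsilon)$ with probability at least $p(\varepsilon)$.

**Theorem 3.** *Let the front be regular and $\mu\ge\mu_0$. Consider (μ+1) selection from an arbitrary population $P_0$.*

1. *Suppose that in each iteration, with conditional probability at least $p$, some exchange for the offspring gains at least $\theta\Delta(P_k)$. Then $\mathbb E\,D(P_k)\le(1-cp\theta\mu^{-3})^kD(P_0)$.*
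2. *Under the sampling condition, $P_k$ converges almost surely to the optimal μ-distribution. For $\varepsilon\le1/2$, the expected time until $D(P_k)\le\varepsilon$ is at most $C\mu^3\log(1/\varepsilon)/p(c\varepsilon\mu^{-3})$.*

*Proof.* Selection never decreases $H$, and it does at least as well as any exchange for the offspring. So part 1 follows from (4).

For part 2, note that worsening one member by $(\varepsilon',\varepsilon')$ costs at most $C\varepsilon'$. While $D(P_k)>\varepsilon$, we have $\Delta(P_k)\ge c\varepsilon\mu^{-3}$. With probability at least $p(c\varepsilon\mu^{-3})$, the offspring is then close enough to a best exchange to gain $\Delta(P_k)/2$. Each such step multiplies the deficit by at most $1-c\mu^{-3}$, so $C\mu^3\log(1/\varepsilon)$ of them suffice. Convergence follows from Remark 1. □

Best exchanges thus reach deficit ε in $O(\mu^3\log(1/\varepsilon))$ steps, and the power of μ is optimal by Proposition 1. For a Lipschitz problem on a box in $\mathbb R^n$ and an offspring density bounded from below, we can take $p(\varepsilon)=c\varepsilon^n$ for small ε, with $c$ depending on the problem and the density. For fixed $n$, the expected time is then polynomial in μ and $1/\varepsilon$, however multimodal the objectives are.

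### 4.2. Linear Convergence with Individual Step Sizes

We now consider the following *(μ+1)-MO-ES*. Its state consists of search points $z_1,\dots,z_\mu\in\mathbb R^n$ and step sizes $\sigma_1,\dots,\sigma_\mu>0$. Its parameters are $\alpha>1$ and $p_0\in[0,1)$. One iteration proceeds as follows.

1. Draw an index $i$ uniformly, and draw a standard Gaussian vector $N$. With probability $1-p_0$ the step is *adaptive* and the offspring is $z_i+\sigma_iN$. Otherwise the offspring is $N$.
2. Apply (μ+1) selection. A surviving offspring takes over the index and the step size of the discarded member.
3. If the step was adaptive, multiply $\sigma_i$ by α if the offspring survived, and by $\alpha^{-1/4}$ otherwise.

For $p_0=0$ this is a simplified steady-state MO-CMA-ES. It has no covariance adaptation, uses the plain one-fifth rule, and attaches step sizes to indices.

**Theorem 4 (Linear convergence).** *Let $\mathcal F_1,\mathcal F_2\in C^4(\mathbb R^n)$ be strongly convex with different minimizers, and let $w=1$ and $\mu\ge\mu_0$. There are $\kappa,D_0>0$, depending on the problem, $r$, μ, α and $p_0$, such that the (μ+1)-MO-ES satisfies*

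$$\limsup_{k\to\infty}\frac1k\log D(P_k)\le-\kappa\quad\text{almost surely}.$$

*If $p_0>0$, this holds for every initial state. If $p_0=0$, it holds for every initial state with $D(P_0)\le D_0$.*

*Proof.* The difficulty is that a member at its conditionally best position keeps shrinking its step size, and may be unable to move when it is needed later. We show that neighbors prevent this. A successful move of one member makes the gradient of each neighbor at least roughly as large as that move. So the smaller of two very different neighboring step sizes grows at least as fast as the larger one. This leads to a potential with negative drift. The details are in Appendix 7.6. □

## 5. Application to Multiobjective Test Problems

The threshold $\mu_0$ is not explicit. For many standard fronts it is not needed for uniqueness and almost sure convergence. With $m=|y'|/x'$, put

$$\mathcal R_1=\sup_{0<t<1}\Bigl(x(t)+\frac{y(0)-y(t)}{m(t)}\Bigr),\qquad\mathcal R_2=\sup_{0<t<1}\bigl(y(t)+m(t)(x(1)-x(t))\bigr).$$

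These are the reference point bounds of Auger et al. (2012, Corollaries 2 and 3).

**Theorem 5 (All population sizes).** *Let $w=1$. Suppose the front has a $C^1$ parametrization on $[0,1]$ such that $x'$ and $-y'$ are positive and log-concave on $(0,1)$. Assume that $x$ is convex or $r_1>\mathcal R_1$, and that $y$ is convex or $r_2>\mathcal R_2$. Then for every $\mu\ge2$ there is exactly one stable population. Under the sampling condition, (μ+1) selection converges to it almost surely.*

*Proof.* See Appendix 7.7. □

The table lists fronts to which Theorem 5 applies. The fronts and the values of $\mathcal R_1,\mathcal R_2$ are taken in the normalization of Auger et al. (2012), and $r$ is always strictly worse than the nadir point. All these fronts are also regular, so Theorem 1 applies to them for every such $r$.

| Problem | Parametrization | Further condition on $r$ |
|---|---|---|
| ZDT1, ZDT4 | $(t^2,\,1-t)$ | none |
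| ZDT2, ZDT6 | $(t,\,1-t^2)$ | $r_2>4/3$ |
| DTLZ1, WFG3 | linear | none |
| DTLZ2–4, WFG4–9 | $(\sin t,\,\cos t)$ | $r_1,r_2\ge1.18$ |
| double sphere | $(t^2,\,(1-t)^2)$ | none |

Our results do not cover the disconnected fronts of ZDT3, DTLZ7 and WFG2, or the front of WFG1, whose slope vanishes at interior points.

## 6. Conclusions

On regular bi-objective fronts and for large populations, single exchanges are enough to maximize the hypervolume. Every population can recover a fraction of order $\mu^{-3}$ of its deficit in one exchange. Neither this order nor the required Hölder smoothness can be improved. In this setting, and under the sampling condition, results on optimal μ-distributions describe the actual limit of the SMS-EMOA. On smooth strongly convex problems, an evolution strategy with individual step sizes approaches this limit linearly.

We have not made $\mu_0$ or the rate κ explicit. It also remains open whether Theorem 4 holds globally for $p_0=0$, and whether it extends to covariance matrix adaptation.

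## 7. Appendix

### 7.1. Proof of Lemma 1 and Basic Estimates

Integrating (3) gives $t(\log g)'\to a-1$. A direct computation then shows that the substitution $t=\tau^k$ preserves (3) and replaces $a$ by $ka$. Making such a substitution near both ends, we may assume that all exponents exceed 1. Then $x'$ and $y'$ are bounded, and $x''$ and $y''$ are $o(t^{-2})$ near 0. If $a$ and $b$ are the exponents of $x'$ and $-y'$ at 0, it follows that

$$(\log K_0)'=\frac{a+b-2+o(1)}{t},\qquad(\log K_0)''=-\frac{a+b-2+o(1)}{t^2}.$$

The corresponding relations hold at 1.

Put $s=\int_0^t\sqrt{K_0}$ and regard $\phi=\sqrt{K_0}$ as a function of $s$. Then $\phi_s=\frac12(\log K_0)'$ and $\phi_{ss}=(\log K_0)''/(2\phi)$. Near both ends, $\phi_{ss}<0$ and $\phi\to0$. Moreover, $\phi_s$ tends to $+\infty$ at the left end and to $-\infty$ at the right end.

Take two points close enough to the two ends. The slope of the chord between them lies strictly between the two values of $\phi_s$. So φ can be changed between these points into a positive $C^2$ function $\tilde\phi$ with $\tilde\phi_{ss}<0$ everywhere.

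The new parameter $\int ds/\tilde\phi$ is a $C^3$ function of $t$, and near each end it differs from $t$ by a constant. In this parameter $\sqrt{K_0}=\tilde\phi$, so $(\log K_0)''<0$. Rescaling to $[0,1]$ proves the lemma. □

We record some estimates for this parametrization. Let $S(J)=\int_J\sqrt{K_0}$. Each integrand $g$ of $X$, $Y$ and $S$ is within constant factors of a function $t^p(1-t)^q$ with $p,q>0$. Let $t_J$ be the midpoint of $J$. Then $g\le Cg(t_J)$ on $J$, and $g(t)\ge c\lambda^{p+q}g(t_J)$ if $t\in J$ has distance at least $\lambda|J|$ from both endpoints of $J$. So each integral is $\asymp|J|g(t_J)$. Hence, for $I\subseteq J$ and $M\in\{X,Y,S\}$,

$$X(J)Y(J)\asymp S(J)^2,\qquad c\Bigl(\frac{|I|}{|J|}\Bigr)^{C}\le\frac{M(I)}{M(J)}\le C\frac{|I|}{|J|}.\tag{7}$$

In particular, if a population on the front has no parameter in the interior of $J$, then

$$\operatorname{ins}(\gamma(t_J))\ge c\,S(J)^2.\tag{8}$$

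### 7.2. Proof of Lemma 2

We first show that, for small η and $\rho_0$, every triple in $(0,1)$ with gaps at most η and $|R|\le\rho_0$ satisfies

$$(\partial_u+\partial_t+\partial_v)R\le-c\,(v-u).\tag{9}$$

Put $\psi=(\partial_1+\partial_2)\log K$. Let $\zeta\in[t,v]$ and $\xi\in[u,t]$ be random with densities $K(t,\cdot)/A$ and $K(\cdot,t)/B$. Differentiating under the integrals shows that the left side of (9) equals

$$\mathbb E[\psi(t,\zeta)-\psi(t,t)]+\mathbb E[\psi(t,t)-\psi(\xi,t)].\tag{10}$$

We have

$$\partial_1\psi(\xi,\zeta)=(\log|y'|)''(\xi)+O(1+|y''(\xi)|),\qquad\partial_2\psi(\xi,\zeta)=(\log x')''(\zeta)+O(1+|x''(\zeta)|).$$

Since all exponents exceed 1, there is $\varepsilon>0$ such that both derivatives are at most $-1$ when both arguments are within $2\varepsilon$ of an end. For a triple in such an end zone, (10) is at most $-\mathbb E[\zeta-t]-\mathbb E[t-\xi]$. By (7), the outer half of each of the two intervals has probability at least $c$. This gives (9).

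If $2\eta\le\varepsilon$, every other triple lies in $[\varepsilon,1-\varepsilon]$, where $\log K$ is $C^2$. There

$$A=(v-t)K_0(t)(1+O(\eta)),\qquad B=(t-u)K_0(t)(1+O(\eta)).$$

So $|R|\le\rho_0$ forces both gaps to be $(\frac12+o(1))(v-u)$, uniformly as $\eta,\rho_0\to0$. Hence (10) equals

$$\frac{v-u}{4}\bigl((\partial_1\psi+\partial_2\psi)(t,t)+o(1)\bigr)=\frac{v-u}{4}\bigl((\log K_0)''(t)+o(1)\bigr),$$

and (9) follows from Lemma 1.

Now take the two triples of the lemma. Put $g_-=t-u\le t'-u'$ and $g_+=v'-t'\le v-t$, and define $\varphi(s)=R(s-g_-,s,s+g_+)$ on $[t,t']$. By the monotonicity of the residual, $\varphi(t)\le R$ and $\varphi(t')\ge R'$. By (9), the function φ can cross a level in $(-\rho_0,\rho_0)$ only downwards. This proves parts 1 and 2. Under the assumptions of part 3, we have $|\varphi|\le\rho$ on all of $[t,t']$, so (9) gives $c\,g_-\theta\le2\rho$. □

### 7.3. Proof of Lemma 3

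Let $a$ and $b$ be the exponents of $x'$ and $-y'$ at 0. Abbreviate $X_t=X([0,t])\asymp t^a$ and $Y_t=Y([0,t])\asymp t^b$. The $t$-derivative of $\operatorname{con}_1$ is $A-B$, where now

$$A=|y'(t)|\int_{x(t)}^{x(v)}w(\xi,y(t))\,d\xi,\qquad B=x'(t)\int_{y(t)}^{r_2}w(x(t),\xi)\,d\xi\asymp x'(t).$$

*Case $b\ge a$.* Here $|y'|/x'$ is bounded near 0, so $A\le B/2$ for small $v$. Thus $\beta\equiv0$, and the left side of (5) is at least $cX_t$. Since $X_t/X_v\asymp(t/v)^a\ge(t/v)^{2b}\asymp(Y_t/Y_v)^2$ and $Y_v$ is bounded, (5) follows.

*Case $b<a$.* Put $R=\log(A/B)$. The logarithmic $t$-derivative of the integral in $A$ is bounded from above, and that of the integral in $B$ is bounded. Hence, for small $v$,

$$\partial_tR\le\frac{b-a+o(1)}{t}\le-\frac ct .$$

Moreover, $R$ tends to $+\infty$ as $t\to0$ and to $-\infty$ as $t\to v$. So $R$ has a unique zero $\beta(v)$, which is the unique maximizer.

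The equation $A=B$ gives $\beta^{a-b}\le Cv^a$, so $\beta=o(v)$. At $t=\beta(v)$ we therefore have $0<\partial_vR\le C/v$. The implicit function theorem gives $0<\beta'\le C\beta/v\le\frac12$ for small $v$.

For (5), use $\omega=Y_t$ as the variable, and let $\omega^*=Y_{\beta(v)}$. Then $dR/d\omega\le-c/\omega\le-c/Y_v$. For $t\le v/2$ we have $A/|y'|\ge cX_v$, so

$$\Bigl|\frac{d\operatorname{con}_1}{d\omega}\Bigr|=\frac{A}{|y'|}\,|1-e^{-R}|\ge c\,X_v\frac{|\omega-\omega^*|}{Y_v}.$$

Integration gives (5) for $t\le v/2$. For $t>v/2$, the left side of (5) is at least its value at $v/2$. That value is at least $cX_vY_v$, because $\beta=o(v)$. This proves (5) in the remaining range. □

### 7.4. Proof of Lemma 4

**Step 1: all contributions are large.** For each member $q_i$ choose a front point $\gamma(t_i)$ that weakly dominates it, and call the resulting population $P'$. Insertion gains for $P'$ are at most those for $P$.

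The $t_i$ cut $[0,1]$ into at most $\mu+1$ intervals, and one of them has $S(J)\ge c/\mu$. By (8), some insertion into $P$ gains at least $c\mu^{-2}$. By (1), all contributions in $P$ are then at least $c\mu^{-2}$ for large μ. Ordering the members as in Section 2, we get

$$W_iV_i\ge c\mu^{-2},\qquad W_i,V_i\ge c\mu^{-2}.$$

By (2), every insertion into $P$ or $P'$ gains at most $C\mu^{-2}$.

**Step 2: the members are close to the front.** Put $e_i=x_i-x(t_i)\ge0$ and $e_i'=y_i-y(t_i)\ge0$. Exchanging $q_i$ for $\gamma(t_i)$ loses nothing. It gains the rectangles $[x_i,x_{i+1}]\times[y(t_i),y_i]$ and $[x(t_i),x_i]\times[y_i,y_{i-1}]$. Therefore

$$W_ie_i'+V_ie_i\le C\Delta.\tag{11}$$

So $e_i,e_i'\le Cc_0\mu^{-2}$. If $c_0$ is small, then $t_1<\dots<t_\mu$, and the sides of the rectangles of $P'$ are within a factor 2 of $W_i$ and $V_i$. By (1), $H(P')\le H(P)+\mu\Delta$.

**Step 3: neighboring gaps are comparable.** Put $t_0=0$, $t_{\mu+1}=1$, $I_i=[t_i,t_{i+1}]$ and $J_i=I_{i-1}\cup I_i$. By (8) and Step 1, $S(I_i)\le C/\mu$ for $0\le i\le\mu$. By (7), the lengths $|I_i|$ tend to 0 uniformly as $\mu\to\infty$. For $1<i<\mu$,

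$$Y(I_{i-1})X(I_i)\ge c\mu^{-2}\ge c\,X(J_i)Y(J_i).$$

By (7), this forces $|I_{i-1}|,|I_i|\ge c|J_i|$ and $S(J_i)\asymp1/\mu$. Thus $S(I_i)\asymp1/\mu$ for $1\le i<\mu$. Using (7) again, we obtain, for $1\le i<\mu$ and $J\in\{J_i,J_{i+1}\}$,

$$|I_i|\asymp|J|\ge c/\mu,\quad X(I_i)\asymp X(J),\quad Y(I_i)\asymp Y(J),\quad X(J)Y(J)\asymp\mu^{-2}.\tag{12}$$

**Step 4: moving $t_i$ within $J_i$ gains at most $C\Delta$ in $P'$.** Let $\Gamma(t;\bar x,\bar y)$ be the weighted area of $[x(t),\bar x]\times[y(t),\bar y]$. For $t\in J_i$, consider exchanging $q_i$ for $\gamma(t)$ in $P$. This shows that

$$\Gamma(t;x_{i+1},y_{i-1})\le\operatorname{con}(q_i)+\Delta\le\Gamma(t_i;x_{i+1},y_{i-1})+\Delta .$$

Passing to $P'$ lowers $\bar x$ by $e_{i+1}$ and $\bar y$ by $e'_{i-1}$, where $e_{\mu+1}=e_0'=0$. This changes the difference $\Gamma(t;\bar x,\bar y)-\Gamma(t_i;\bar x,\bar y)$ by at most

$$C\bigl(e_{i+1}Y(J_i)+e'_{i-1}X(J_i)\bigr).$$

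By (12), $Y(J_i)\le CV_{i+1}$ for $i<\mu$, and $X(J_i)\le CW_{i-1}$ for $i>1$. So the change is at most $C\Delta$ by (11).

**Step 5: the residuals are small.** Fix $1<i<\mu$ and put $\ell=|J_i|$. If $|t-t_i|\le c\ell$ with $c$ small, then $t$ has distance at least $c\ell$ from $t_{i-1}$ and $t_{i+1}$, and hence from 0 and 1. So $(\log x')'$ and $(\log|y'|)'$ are $O(1/\ell)$ at $t$. The estimates of Appendix 7.1 also give $x'(t)\asymp X(J_i)/\ell$ and $|y'(t)|\asymp Y(J_i)/\ell$. For the triple $(t_{i-1},t,t_{i+1})$ it follows that

$$A,B\asymp\frac1{\mu^2\ell},\qquad|\partial_tR|\le\frac C\ell .$$

Let $\rho=\min(|R_i|,1)$, and move $t_i$ by $c\rho\ell$ in the direction given by the sign of $R_i$. The residual keeps its sign and has modulus at least $\rho/2$ during the move. Hence the move gains at least $c\rho^2\mu^{-2}$. By Step 4, $\rho\le C\mu\sqrt\Delta$. This is less than 1 for large μ, so $|R_i|\le C\mu\sqrt\Delta$.

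**Step 6: anchoring.** Replace $t_1$ by $\beta(t_2)$ and $t_\mu$ by $\bar\beta(t_{\mu-1})$, and call the result $\hat P$. By Step 4, each replacement gains at most $C\Delta$. By (5) and (12),

$$|y(t_1)-y(\beta(t_2))|\le C\mu\sqrt\Delta\;Y(I_1).$$

So $B_2$ changes by a factor $1+O(\mu\sqrt\Delta)$, and $R_2$ changes by $O(\mu\sqrt\Delta)$. The new first gap is at least $t_2/2\ge c/\mu$. The right end is symmetric. If $\Delta=0$, then (11) and (5) show that no point has been moved. □

### 7.5. Proof of Theorem 2

After rescaling the second objective, we can parametrize the front smoothly on $[0,1]$ so that $K_0\equiv1$. Put $h=1/(\mu-1)$ and $\varepsilon=h^{(1+\vartheta)/2}$, so that $h\ll\varepsilon\ll h^\vartheta$. Let $P^\varepsilon$ have the parameters

$$t_i=(i-1)h+\varepsilon\sin(\pi(i-1)h),$$

and let $P^0$ be the equidistant population. The gaps $g_i=t_{i+1}-t_i$ satisfy $g_i=h(1+O(\varepsilon))$ and $g_i-g_{i-1}=O(\varepsilon h^2)$.

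The area lost between two consecutive members $\gamma(u)$ and $\gamma(v)$ is

$$\iint_{u<\xi<\zeta<v}K(\xi,\zeta)\,d\xi\,d\zeta=\tfrac12(v-u)^2+(v-u)^3\Lambda(u,v),$$

with Λ smooth. Summing over the gaps gives

$$H(P^0)-H(P^\varepsilon)=\tfrac12\sum(g_i-h)^2+O(\varepsilon h^2)\ge c\,\varepsilon^2h.\tag{13}$$

On the diagonal, $\partial_1K+\partial_2K=0$. Expanding $A_i$ and $B_i$ therefore gives $R_i=\log(g_i/g_{i-1})+O(h^2)=O(\varepsilon h)$ at $P^\varepsilon$. Since $e^{R_i}=|f'(x_i)|W_i/V_i$, the numbers $d_i=-V_i/W_i-f'(x_i)$ are $O(\varepsilon h)$.

Let χ be smooth, supported in $[-1,1]$, and equal to 1 near 0. Take $c$ so small that the intervals $[x_i-ch,x_i+ch]$ are disjoint. For a constant $M$ chosen below, set

$$\tilde f(x)=f(x)+\sum_{1<i<\mu}\chi\Bigl(\frac{x-x_i}{ch}\Bigr)\bigl(d_i(x-x_i)+M\varepsilon(x-x_i)^2\bigr).$$

The $j$-th derivative of $\tilde f-f$ is $O(\varepsilon h^{2-j})$. So its $C^{2,\vartheta}$-norm is $O(\varepsilon h^{-\vartheta})$, which tends to 0.

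The population $P^\varepsilon$ lies on the graph of $\tilde f$. Moving $P^0$ vertically onto this graph changes its hypervolume by $O(\varepsilon h^2)=o(\varepsilon^2h)$. By (13), $P^\varepsilon$ is not optimal for $\tilde f$.

To see that $P^\varepsilon$ is a trap for large μ, it suffices to consider exchanges for front points.

- Between its neighbors, an inner member has contribution $(x_{i+1}-x)(\tilde f(x_{i-1})-\tilde f(x))$. The derivative vanishes at $x_i$ by the choice of $d_i$. The second derivative is $2\tilde f'+O(h)<0$.
- The contribution of the leftmost member has derivative $-(r_2-\tilde f(x))+O(h)<0$ on $[0,x_2]$. The rightmost member is symmetric.
- Any other exchange loses at least $(1-o(1))h^2$ and gains at most $(\frac14+o(1))h^2$.

This proves part 1.

For part 2, consider the Hessian of $H$ in $x_2,\dots,x_{\mu-1}$ at $P^\varepsilon$. It is tridiagonal, with off-diagonal entries $-\tilde f'(x_i)>0$. Its $i$-th row sum is at most

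$$\tilde f'(x_i)-\tilde f'(x_{i-1})-\tilde f''(x_i)W_i=O(\varepsilon h)-2M\varepsilon W_i,$$

where the constant in the $O$-term does not depend on $M$. For large $M$, the Hessian is thus negative definite. By the implicit function theorem, the stationary point persists under $C^2$-small changes of $\tilde f$. So do the strict inequalities above and the non-optimality. Hence having a trap of size μ persists in a $C^2$-neighborhood of $\tilde f$.

Now apply the construction repeatedly, with increasing μ. Choose the perturbations to decrease so fast that their sum converges in the given $C^{2,\vartheta}$-neighborhood and stays in all earlier neighborhoods of persistence. The limit has traps of infinitely many sizes. □

### 7.6. Proof of Theorem 4

In this proof, constants may depend on the problem, $r$, μ, α and $p_0$. The front is regular by Example 1. If $p_0>0$, the sampling condition holds, so by Theorem 3 the deficit almost surely falls below any given $D_0>0$. It therefore suffices to start from a state with $0<D\le D_0$, where $D_0$ is chosen below.

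**Step 1: the local picture.** By strict convexity, each point of the optimal μ-distribution has a unique preimage. Order these preimages $z_1^*,\dots,z_\mu^*$ by the first objective, and let $U_i$ be small disjoint closed balls around them. Sublevel sets of the objectives are compact. So by Remark 1, for small $D_0$, every population with $D\le D_0$ has one member in each concentric ball of half the radius. We number the members accordingly. As $D$ never increases, a surviving offspring always replaces the member in its own ball.

On $U=\prod U_i$ the hypervolume is the smooth function

$$H=\sum_i\bigl(\mathcal F_1(z_{i+1})-\mathcal F_1(z_i)\bigr)\bigl(r_2-\mathcal F_2(z_i)\bigr),\qquad\mathcal F_1(z_{\mu+1}):=r_1 .$$

As a function of $z_i$, it is a constant plus $(x_{i+1}-\mathcal F_1(z_i))(y_{i-1}-\mathcal F_2(z_i))$. The logarithm of this product is strongly concave, and its gradient vanishes at the optimum. So the diagonal Hessian blocks $\nabla^2_{ii}H$ are negative definite there.

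The blocks $\nabla^2_{i,i+1}H=-\nabla\mathcal F_2(z_i)\nabla\mathcal F_1(z_{i+1})^\top$ are non-zero at the optimum, because $z_i^*$ does not minimize $\mathcal F_2$ and $z_{i+1}^*$ does not minimize $\mathcal F_1$. All blocks with $|i-j|>1$ vanish. After shrinking the balls, $H$ is uniformly strongly concave in each $z_i$ on $U$. Also, for $|i-j|\le1$ there are fixed unit vectors $e,e'$ with $e^\top\nabla^2_{ij}H\,e'\ge c$ on $U$.

Put $G_i=|\nabla_iH|$. By strong concavity, an exchange of $z_i$ that does not decrease $H$ moves it by at most $CG_i$ and gains at most $CG_i^2$. So Theorem 1 gives $D\le C\max G_i^2$. Conversely, a gradient step in $z_i$ gains at least $cG_i^2$. Thus

$$\max_iG_i\asymp\sqrt D.\tag{14}$$

A *success of $i$* is an adaptive step with parent $i$ whose offspring replaces $z_i$. Let $s_i$ be its probability, given that the step is adaptive with parent $i$. Any other survival of an offspring is called *foreign*. We use four facts.

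**(a)** A foreign survival has probability at most $C\sqrt D$. Indeed, the offspring must hit one of μ balls of radius $C\sqrt D$. Its density on the relevant ball is bounded uniformly in the step size, because the parent is at distance at least $c$ or the step is not adaptive.

**(b)** We have $\frac12-C\sigma_i/G_i\le s_i\le\min(\frac12,CG_i/\sigma_i)$. The upper bounds hold because a success requires $\langle\nabla_iH,N\rangle\ge0$ and $\sigma_i|N|\le CG_i$. For the lower bound, a success occurs if the offspring stays in $U_i$ and $\langle\nabla_iH,N\rangle>C\sigma_i|N|^2$. Leaving $U_i$ has probability at most $C\sigma_i\le C\sigma_i/G_i$, and $\Pr(0<N_1\le\varepsilon|N|^2)\le C\varepsilon$ for all $\varepsilon>0$.

**(c)** For $|i-j|\le1$, the probability of a success of $j$ after which $G_i\le\varepsilon\sigma_j$ is at most $C\varepsilon$. Here $\sigma_j$ is the step size used in that step. Indeed, along each line in $U_j$ with direction $e'$, the function $e^\top\nabla_iH$ has derivative at least $c$. So the event confines $\langle N,e'\rangle$ to an interval of length $C\varepsilon$, given the other components of $N$.

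**(d)** Let $G_i$ be maximal and $|\log(\sigma_i/\sqrt D)|\le M$. Then, with probability at least $\kappa_M>0$, the next iteration multiplies $D$ by at most $1-c$. Indeed, by (14) it suffices to hit a ball of radius $c\sqrt D$ around the endpoint of a gradient step.

Put $\ell_i=\log\sigma_i$ and $\lambda=(1-p_0)\log(\alpha)/\mu$. The increments of $\ell_i$ are bounded. By (a), their conditional expectation is

$$\frac\lambda4(5s_i-1)+O(\sqrt D).\tag{15}$$

**Step 2: a typical window.** Consider a window of $T$ iterations, where $T$ is a large constant, and take $D_0\le T^{-4}$. From now on, $D$ denotes the deficit at the start of the window. Asymptotic notation refers to $T\to\infty$, uniformly in the starting state.

Call an iteration *$j$-stale* if the window contains no success of $j$ among the preceding $\lceil\sqrt T\rceil$ iterations. By (a)–(c), (14) and Azuma's inequality, all of the following hold with probability $1-o(1)$.

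1. There is no foreign survival, and $|N|\le T$ in every iteration.
2. After each success of $j$, we have $G_i\ge T^{-2}\sigma_j$ for $|i-j|\le1$.
3. There is no success of $i$ while $\sigma_i\ge T^2\sqrt D$.
4. On every subinterval, the increment of each $\ell_i$ is within $T^{2/3}$ of the sum of its conditional expectations (15).
5. For each $j$, the number of successes of $j$ in $j$-stale iterations is within $T^{2/3}$ of the sum of their conditional probabilities.

We work on this event in Steps 2 and 3. A success of $j$ with $|i-j|\le1$ changes $G_i$ into a value of at least

$$\max(G_i-CT\sigma_j,\ T^{-2}\sigma_j)\ge cT^{-3}G_i .$$

Other iterations leave $G_i$ unchanged. Hence

$$\text{each iteration decreases }\log G_i\text{ by at most }C\log T.\tag{16}$$

Let $i,j$ be neighbors and $L=\ell_j-\ell_i$. Consider a subinterval during which $L\ge T^{3/4}$.

In an iteration that is not $j$-stale, item 2 and (16) give $\log G_i\ge\ell_j-C\sqrt T\log T$. So $\sigma_i/G_i\le1/T$, and (b) gives $s_j-s_i\le C/T$.

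There are at most $\sqrt T+1$ successes of $j$ in $j$-stale iterations, since they are more than $\sqrt T$ apart. By item 5, the sum of $s_j$ over the $j$-stale iterations is $O(T^{2/3})$.

By (15) and item 4, $L$ therefore increases by at most $O(T^{2/3})$ on the subinterval. Let primes denote values at the end of the window, and let unprimed values refer to its start. We obtain $L'\le\max(L,0)+o(T)$. Swapping $i$ and $j$ gives $L'\ge\min(L,0)-o(T)$. Together,

$$|L'|-|L|\le-|L'-L|+o(T).\tag{17}$$

**Step 3: the step-size potential.** Put $u_i=\ell_i-\frac12\log D$ and

$$\Psi=-\frac1\mu\sum_iu_i+2\max_i(u_i)_++\sum_{i<\mu}|u_{i+1}-u_i|\ \ge0 .$$

Let ξ be the change of Ψ over the window when only the $\ell_i$ are updated and $D$ is held fixed. Always $|\xi|\le CT$. Put

$$\Lambda=\sum_{i<\mu}\bigl|(\ell'_{i+1}-\ell_{i+1})-(\ell'_i-\ell_i)\bigr| .$$

By (17), the third term of Ψ changes by at most $-\Lambda+o(T)$. Let $i_0$ be an index with maximal $G_i$ at the start of the window.

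*Case 1: $u_{i_0}\le-T^2$.* By (14) and (16), $\sigma_{i_0}/G_{i_0}\le1/T$ throughout the window. By (b), (15) and item 4, $\ell_{i_0}$ increases by $\frac38\lambda T+o(T)$. So the first term of Ψ changes by at most $-\frac38\lambda T+\Lambda+o(T)$. By item 3, the second term increases by at most $O(\log T)$. Hence $\xi\le-\frac38\lambda T+o(T)$.

*Case 2: $u_{i_0}\ge T^2$.* Every index with $u_i\ge T^2/2$ at the start has $s_i=o(1)$ throughout the window. Its $\ell_i$ therefore decreases by $\frac14\lambda T+o(T)$. The other indices cannot attain the maximum during the window. So the second term of Ψ decreases by $\frac12\lambda T+o(T)$. By (15) and item 4, the first term increases by at most $\frac14\lambda T+o(T)$. Hence $\xi\le-\frac14\lambda T+o(T)$.

The exceptional event contributes $o(T)$ to the expectation of ξ. We can thus fix $T$, and with it $D_0$, so that $\mathbb E\,\xi\le-1$ in both cases.

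**Step 4: conclusion.** Let $d=\log(D/D')\ge0$ be the progress in the window. In the remaining case $|u_{i_0}|<T^2$, fact (d) gives $\mathbb E\min(d,1)\ge\kappa'$ for a constant $\kappa'>0$.

Updating $D$ raises every $u_i$ by $d/2$, and so raises Ψ by at most $d/2$. For $0<\varepsilon\le1$, the potential $\Phi=\log D+\varepsilon\Psi$ therefore satisfies

$$\Phi'-\Phi\le-\tfrac12\min(d,1)+\varepsilon\xi .$$

The right side is bounded. In Cases 1 and 2 its conditional expectation is at most $-\varepsilon$. In the remaining case it is at most $-\kappa'/2+\varepsilon CT$, which is negative for small ε.

Apply this to consecutive windows. By the strong law for bounded martingale differences, Φ almost surely decreases at least linearly in the number of windows, with a deterministic rate. Since $\log D\le\Phi$ and $D$ is non-increasing, the theorem follows. □

### 7.7. Proof of Theorem 5

In a stable population $t_1<\dots<t_\mu$, each member maximizes its contribution between its neighbors. The logarithmic derivative of this contribution is $a_i-b_i$, where

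$$a_i=\frac{|y'(t_i)|}{y_{i-1}-y(t_i)},\qquad b_i=\frac{x'(t_i)}{x_{i+1}-x(t_i)}.$$

So $a_i\le b_i$ if $t_i<1$, and $a_i\ge b_i$ if $t_i>0$. If $r_2>\mathcal R_2$, the contribution of the leftmost member is strictly decreasing in $t_1$, so $t_1=0$. Likewise, $t_\mu=1$ if $r_1>\mathcal R_1$.

Suppose that $(t_i)$ and $(t_i')$ are different stable populations. We may assume $\max(t_i'-t_i)>0$. Let $i$ be the smallest index attaining this maximum. Then $t_i<1$ and $t_i'>0$, so $a_i\le b_i$ and $a_i'\ge b_i'$. We derive a contradiction by showing that $a_i'<a_i$ and $b_i'\ge b_i$.

For $i>1$,

$$\frac1{a_i}=\int_0^{t_i-t_{i-1}}\frac{|y'(t_i-\theta)|}{|y'(t_i)|}\,d\theta .$$

By log-concavity, the integrand is non-decreasing in $t_i$. By the choice of $i$, the range of integration is strictly longer for the primed population. So $a_i'<a_i$; this is immediate if $y'(t_i')=0$. For $i=1$ we have $t_1'>0$, so $y$ must be convex. Then $|y'|/(r_2-y)$ is strictly decreasing, and again $a_1'<a_1$.

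For $i<\mu$,

$$\frac1{b_i}=\int_0^{t_{i+1}-t_i}\frac{x'(t_i+\theta)}{x'(t_i)}\,d\theta .$$

The integrand is non-increasing in $t_i$, and the range is not longer for the primed population. So $b_i'\ge b_i$; this is immediate if $x'(t_i)=0$. For $i=\mu$ we have $t_\mu<1$, so $x$ must be convex. Then $x'/(r_1-x)$ is non-decreasing, and again $b_\mu'\ge b_\mu$.

Hence the optimum is the only stable population. By Remark 1, Δ is bounded away from zero on $\{D\ge\varepsilon\}$ for each $\varepsilon>0$. Under the sampling condition, each iteration in this set gains a fixed amount with probability bounded from below, as in the proof of Theorem 3. So the set is left almost surely, and $P_k$ converges to the optimum by Remark 1. □
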